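# Local Iteration Complexity of Bias-Corrected ADAM Optimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** ADAM converges exponentially near a minimum with positive definite Hessian, and with tuned momentum its asymptotic rate is the optimal accelerated one. The known proofs treat bias correction as a vanishing perturbation. We show that they cannot be improved to an accelerated bound on the number of iterations. Let $\kappa$ be the condition number and $\delta=e^{-\ell}$ the required error reduction. With the best stable hyperparameters, the formulation studied by Bock and Weiß needs $(0.73\ldots+o(1))(\kappa\ell)^{3/5}$ iterations, and the algorithm of Kingma and Ba needs $(0.78\ldots+o(1))(\kappa\ell)^{2/3}$. Both formulas hold whenever they are of larger order than $\sqrt\kappa\,\ell$, which is the complexity without bias correction. Consequently the constant in an accelerated local estimate is at least $\exp(c\kappa^{1/4})$ and $\exp(c\kappa^{1/2})$, respectively, and these orders are attained. An example shows that bias correction can also make the radius of convergence exponentially small.

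## I. Introduction

Training a neural network amounts to minimizing a loss $f(w)$ over the weights $w$. Suppose that the Hessian at a minimum $w_\star$ has its eigenvalues in $[L/\kappa,L]$. Near $w_\star$, gradient descent needs of the order of $\kappa\ell$ steps to reduce the error by the factor $e^{-\ell}$. Momentum lowers this to $\sqrt\kappa\,\ell$ [3]. ADAM [2] combines momentum with a componentwise scaling and with a correction for the zero initialization of its moments.

Bock and Weiß [1] proved local convergence of ADAM in batch mode under the condition
$$\varphi:=\frac{\alpha L}{\epsilon}(1-\beta_1)<2+2\beta_1. \tag{1}$$
Their result is an estimate
$$\|w_t-w_\star\|\le C\rho^t\|w_0-w_\star\|,\qquad \rho<1, \tag{2}$$
for $w_0$ near $w_\star$. Dereich, Jentzen and Riekert [4] later showed that ADAM attains the optimal asymptotic rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Neither result says how many steps are needed, because neither controls $C$. The natural next step would be to prove (2) with an accelerated rate and with $C$ polynomial in $\kappa$.

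We prove that this is impossible for every choice of hyperparameters, and we determine the true number of steps, including its leading constant. The obstruction is the bias correction. Its two usual forms are often regarded as interchangeable, but they lead to different powers of $\kappa$.

Section II describes the algorithms, the earlier work and the idea of the proof. Section III contains the two main theorems. Section IV treats the constant in (2) and the basin of attraction. Section V gives a numerical example, and Section VI discusses the scope of the results. The technical lemmas are proved in the appendix.

## II. Fixed Point Analysis with Bias Correction

### A. Notation

Operations on vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. For a polynomial $p$ we write $\|p\|_I=\max_I|p|$. The class $\mathcal F_\kappa$ consists of all $f\in C^2(\mathbb R^n,\mathbb R)$, $n\ge1$, with a critical point $w_\star$ at which the Hessian has its eigenvalues in $[L/\kappa,L]$.

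Throughout, $\kappa\ge2$, $0<\delta\le1/2$ and $\ell=\log(1/\delta)$. Asymptotic statements refer to an arbitrary sequence $\kappa\to\infty$, along which $\delta$ and the hyperparameters may vary. The symbols $\lesssim$ and $\asymp$ hide constant factors.

### B. Related Work

Starting from $m_0=v_0=0$, ADAM computes
$$m_t=\beta_1m_{t-1}+(1-\beta_1)\nabla f(w_{t-1}),\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)\nabla f(w_{t-1})^2 .$$
We compare three weight updates:
$$\begin{aligned}
\text{BW:}\quad& w_t=w_{t-1}-\alpha\,\frac{\sqrt{1-\beta_2^t}}{1-\beta_1^t}\,\frac{m_t}{\sqrt{v_t+\epsilon^2}},\\
\text{KB:}\quad& w_t=w_{t-1}-\alpha\,\frac{m_t/(1-\beta_1^t)}{\sqrt{v_t/(1-\beta_2^t)}+\epsilon},\\
\text{U:}\quad& w_t=w_{t-1}-\alpha\,\frac{m_t}{\sqrt{v_t+\epsilon^2}}.
\end{aligned}$$
BW is Algorithm 1 of [1], KB is Algorithm 1 of [2], and U is uncorrected. All our statements on BW and U also hold with the denominator $\sqrt{v_t}+\epsilon$. With this denominator BW becomes the reordered form in [2, Section 2], which is also treated in [1]. Hyperparameters $\alpha,\epsilon>0$ and $\beta_1,\beta_2\in(0,1)$ are called *admissible* if they satisfy (1).

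The closest results are [1] and [4, Theorem 1.2]. Both are asymptotic in $t$, so bias correction does not affect their rates. Other analyses omit the correction because it decays exponentially [5], [6]. Its interpretation as an implicit learning rate schedule is known [7], [8]. Laing and Orvieto [9] observed in experiments that this schedule can have a harmful initial spike.

For momentum methods with constant coefficients, transient growth is studied in [10], [11]. At the optimal tuning the peak has order $\sqrt\kappa$. The recent papers [12], [13] concern the dynamics at or beyond the stability threshold, whereas we stay inside (1). We know of no earlier lower bound showing that bias correction changes the dependence on $\kappa$.

### C. Idea

Near $w_\star$, ADAM is a momentum method with a time-dependent step. Put $N=1/(1-\beta_1)$ and $X=\alpha L/\epsilon$, so that (1) gives $X<4N$. Three effects determine the number $T$ of steps for KB.

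1. The flattest direction requires $XT\gtrsim\kappa\ell$.
2. The steepest direction is unstable during the first $X/4$ or so steps, and its error grows by a factor $e^{cX}$.
3. This growth cannot be undone faster than at the rate $\beta_1^{t/2}$. Hence $T\gtrsim NX\gtrsim X^2$.

Together these give $T\gtrsim(\kappa\ell)^{2/3}$. In BW the factor $\sqrt{1-\beta_2^t}$ shortens the unstable phase but also slows down the flat direction. The best compromise gives the exponent $3/5$.

The third effect is the delicate one, since a lucky cancellation at a single time has to be excluded. We obtain it from the Christoffel–Darboux identity for orthogonal polynomials [14] and Markov's inequality. The matching upper bounds use a discrete estimate of Liouville–Green type.

### D. Preliminaries

For fixed hyperparameters, the worst local error factor after $t$ steps is
$$E_t=\sup_{f\in\mathcal F_\kappa}\ \limsup_{w_0\to w_\star}\frac{\|w_t-w_\star\|}{\|w_0-w_\star\|}.$$
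If (2) holds for all $f\in\mathcal F_\kappa$, on neighbourhoods however small, then $E_t\le C\rho^t$. The *local iteration complexity* $T(\kappa,\delta)$ is the least $t$ for which some admissible hyperparameters give $E_t\le\delta$.

We abbreviate
$$q=\beta_1,\qquad N=\frac1{1-q},\qquad h=-\log q,\qquad X=\varphi N,\qquad I=[\varphi/\kappa,\varphi].$$
For BW let $M=-1/\log\beta_2$ and $\sigma(t)=\sqrt{1-e^{-t/M}}$. For KB let $\sigma\equiv1$. In both cases put
$$b(t)=\frac{\sigma(t)}{1-q^t},\qquad S_t=\sum_{s=1}^t\sigma(s).$$
For U put $b\equiv1$.

The function $\sigma(t)/\sqrt t$ is nonincreasing. We have $h\ge1/N$, and $h\sim1/N$ as $N\to\infty$. Furthermore
$$1-q^t\le\frac tN\quad(t\ge1),\qquad 1-q^t\ge\frac t{t+N},\qquad \frac t{t+M}\le\sigma(t)^2\le\frac tM\quad\text{(BW)}. \tag{3}$$

Define polynomials in $z$ by $P_0=1$, $Q_0=0$ and
$$Q_t=qQ_{t-1}+zP_{t-1},\qquad P_t=P_{t-1}-b(t)Q_t. \tag{4}$$

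**Lemma II.1.** *Let the hyperparameters be admissible, $f\in\mathcal F_\kappa$ and $Z=(\varphi/L)\nabla^2f(w_\star)$. Then, as $w_0\to w_\star$,*
$$w_t-w_\star=P_t(Z)(w_0-w_\star)+o(\|w_0-w_\star\|)$$
*uniformly in $t$. In particular $E_t=\|P_t\|_I$.*

With $Y_t=(-1)^{t-1}Q_t/z$, recursion (4) becomes
$$Y_{t+1}=(zb(t)-1-q)Y_t-qY_{t-1},\qquad(-1)^tP_t=Y_{t+1}+qY_t, \tag{5}$$
where $Y_0=0$ and $Y_1=1$. The rescaled sequence $y_t=q^{-(t-1)/2}Y_t$ satisfies
$$y_{t+1}=c_ty_t-y_{t-1},\qquad c_t=\frac{zb(t)-1-q}{\sqrt q},\qquad|P_t|=q^{t/2}|y_{t+1}+\sqrt q\,y_t|. \tag{6}$$

We use two classical facts about a real polynomial $p$ of degree at most $T$, see [15]. Markov's inequality states that $\|p'\|_I\le2T^2\|p\|_I/|I|$. Chebyshev's bound states that $p(0)=1$ implies $\|p\|_I\ge\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^T$. Thus, for all three algorithms,
$$E_T\le\delta\quad\Longrightarrow\quad T\ge\tfrac12(\sqrt\kappa-1)\ell. \tag{7}$$
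Without bias correction this order is attained, by a standard heavy ball calculation.

**Lemma II.2.** *For U with $\varphi=1$ and $\sqrt q=1-1/\sqrt{2\kappa}$ we have $E_t\le2e^{-t/\sqrt{2\kappa}}$.*

## III. Complexity Proof

In this section the algorithm is BW or KB. Define
$$\gamma(u)=2\operatorname{arcosh}(\sqrt u/2)\quad(u\ge4),\qquad\gamma(u)=0\quad(u<4).$$
For $u\ge4$ we have $2\cosh\gamma(u)=u-2$ and $\gamma(u)\le\log u$. This function measures the growth in one unstable step. The following four lemmas are proved in the appendix.

**Lemma III.1 (Total growth).** *For $K>0$ and $0<\theta\le\pi$,*
$$\int_0^\infty\gamma\big(4\sqrt{K/t}\big)\,dt=\frac{4K}3,\qquad\int_0^\infty\gamma\Big(\frac{4\sin^2(\theta/2)}{1-e^{-s}}\Big)\,ds=\frac{\theta^2}2 .$$

**Lemma III.2 (Steep directions).** *Let $E_T\le\delta$, and let $u_1\ge\dots\ge u_T$ satisfy $u_t\le\varphi b(t)$. Then*
$$\sum_{t=1}^T\gamma(u_t)+\ell\le\frac{hT}2+\log(8T^{5/2}). \tag{8}$$

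**Lemma III.3 (Flat directions).**

*(a) If $E_T\le1/2$, then $XS_T\ge\kappa/2$.*

*(b) If $z>0$ and $\xi:=N^2z\,\sigma(T)\le1/4$, then for $1\le t\le T$*
$$0<1-(1+4\xi)Nz\,\sigma(t)\le\frac{P_t(z)}{P_{t-1}(z)}\le1-Nz\,\sigma(t).$$

**Lemma III.4 (Upper estimate).** *Let $N\ge2$ and $\varphi\le4q$.*

- *For KB put $G=\vartheta^2N/2$, where $\vartheta\in(0,\pi)$ and $4\sin^2(\vartheta/2)=\varphi/\sqrt q$.*
- *For BW assume $4N\le M\le N^2-1$ and put $G=\frac{4N^2}{3M}(1+4N/M)^2$.*

*Then, with an absolute constant $C_0$, for all $t\ge1$*
$$E_t\le\max\Big\{e^{-XS_t/\kappa},\ (Nt)^{C_0}e^{-S_t/(4N)},\ (Nt)^{C_0}e^{G-t/(2N)}\Big\}. \tag{9}$$

The next lemma restricts all hyperparameters that could compete with the claimed complexities.

**Lemma III.5.** *Suppose that admissible hyperparameters give $E_T\le\delta$, where*

- *$\ell=o(\kappa^{1/4})$ and $T\lesssim(\kappa\ell)^{3/5}$ for BW,*
- *$\ell=o(\kappa^{1/2})$ and $T\lesssim(\kappa\ell)^{2/3}$ for KB.*

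*Let $K>0$ be the unique solution of $X\sigma(K)=4K$. Then $N\to\infty$, $K+\ell\gtrsim\kappa^{1/50}$, and*
$$\frac43K+\ell\le(1+o(1))\frac T{2N},\qquad XS_T\ge(1-o(1))\,\kappa\ell. \tag{10}$$

*Proof.* In both cases $T=o(\kappa)$. Lemma III.3(a) gives
$$X\sigma(T)\,T\ge\kappa/2. \tag{11}$$
Hence $X\to\infty$, and so $N>X/4\to\infty$ and $h\sim1/N$.

For $1\le t\le K$, (3) and the monotonicity of $\sigma(t)/\sqrt t$ give
$$\varphi b(t)\ge\frac{X\sigma(t)}t\ge\frac{X\sigma(K)}{\sqrt{Kt}}=4\sqrt{K/t}.$$
Put $K'=\min(K,T)$. Apply (8) with $u_t=4\sqrt{K'/t}$ for $t\le K'$ and $u_t=0$ otherwise. The sum in (8) is at least $\int_1^\infty\gamma(4\sqrt{K'/t})\,dt$, and the integral over $(0,1)$ is $O(\log\kappa)$. Lemma III.1 yields
$$\tfrac43K'+\ell\le hT/2+O(\log\kappa). \tag{12}$$
By (7) the right side is $o(T)$. Therefore $K'=K=o(T)$.

Now $X\sigma(T)\le4\sqrt{KT}$ for BW and $X\sigma(T)=4K$ for KB. By (11), $K\ge\kappa^2/(64T^3)$ and $K\ge\kappa/(8T)$, respectively. If $\ell\le\kappa^{1/10}$, either bound gives $K\gtrsim\kappa^{1/50}$. So $K+\ell\gtrsim\kappa^{1/50}$ in every case. The logarithm in (12) is therefore negligible, which proves the first part of (10).

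In particular $N\lesssim T/(K+\ell)$. At $z=\varphi/\kappa$ we have $\xi=NX\sigma(T)/\kappa$. For BW this gives
$$\xi\lesssim\frac{T\sqrt{KT}}{(K+\ell)\kappa}\le\frac{T^{3/2}}{\kappa\sqrt\ell}\lesssim\Big(\frac{\ell^4}\kappa\Big)^{1/10}\to0 .$$
For KB it gives $\xi\lesssim T/\kappa\to0$. Since $Nz\,\sigma(t)\le\xi$ for $t\le T$, Lemma III.3(b) implies
$$e^{-\ell}\ge P_T(\varphi/\kappa)\ge\exp\big(-(1+o(1))XS_T/\kappa\big).\qquad\blacksquare$$

To state the result for BW, let
$$F(\tau)=\int_0^\tau\sqrt{1-e^{-s}}\,ds,\qquad\Phi=\max_{\tau>0}\frac{F(\tau)^3}{\tau^4}.$$
The quotient tends to zero as $\tau\to0$ and as $\tau\to\infty$, so the maximum is attained at some $\tau_\star$. Numerically $\tau_\star\approx1.36$ and $\Phi\approx0.1986$. Comparing sums with integrals gives
$$MF(t/M)\le S_t\le MF((t+1)/M). \tag{13}$$

**Theorem III.6 (Complexity of BW).** *If $\ell=o(\kappa^{1/4})$, then*
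$$T_{\rm BW}(\kappa,\delta)=(c_{\rm BW}+o(1))\,(\kappa\ell)^{3/5},\qquad c_{\rm BW}=(24\Phi)^{-1/5}\approx0.732 .$$
*The upper bound is attained by hyperparameters for which $E_t\le\delta$ also holds at all later times.*

*Proof.* *Upper bound.* Let $T_0=c_{\rm BW}(\kappa\ell)^{3/5}$ and choose
$$M=T_0/\tau_\star,\qquad N=(3T_0M/8)^{1/3},\qquad\varphi=4q .$$
For large $\kappa$ these values are admissible and Lemma III.4 applies. They satisfy
$$4NMF(\tau_\star)=\kappa\ell,\qquad G=(1+o(1))\frac{T_0}{2N}.$$
Fix $\eta>0$ and let $t\ge(1+\eta)T_0$. Since $F$ is convex and $F(0)=0$, (13) gives $S_t\ge(t/T_0)MF(\tau_\star)$. Thus $XS_t/\kappa\ge q(1+\eta)\ell\ge\ell$ for large $\kappa$.

The other two exponents in (9) are at most $-ct/N$ with $c=c(\eta)>0$. So the corresponding terms are $O(N^{2C_0}e^{-cT_0/(2N)})$. Since $T_0/N\asymp(\kappa\ell)^{1/5}$ is of larger order than $\ell+\log\kappa$, these terms are also at most $\delta$.

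*Lower bound.* Let $T=T_{\rm BW}(\kappa,\delta)$ and take hyperparameters that attain it. By the upper bound, Lemma III.5 applies. From (10) and $N>X/4$ we get $K=o(T)$ and $KX\le(\frac32+o(1))T$. By (3),
$$X^2=\frac{16K^2}{\sigma(K)^2}\le16K(K+M). \tag{14}$$
Hence $X^3\le(24+o(1))T(K+M)$. Moreover $S_T\le T$, and (13) gives $MS_T^3\le\Phi(T+1)^4$. The second part of (10) now yields
$$(1-o(1))(\kappa\ell)^3\le X^3S_T^3\le(24+o(1))\,T\,(KT^3+MS_T^3)\le(24\Phi+o(1))\,T^5. \tag{15}$$
This is the claim. $\blacksquare$

The parameter $\beta_2$ appears neither in (1) nor in the optimal asymptotic rate. It is nevertheless essential for the complexity of BW.

**Corollary III.7.** *Let $\ell=o(\kappa^{1/4})$. If admissible hyperparameters for BW give $E_T\le\delta$ with $T\lesssim(\kappa\ell)^{3/5}$, then*
$$1-\beta_1\asymp(\kappa\ell)^{-2/5},\qquad1-\beta_2\asymp(1-\beta_1)^{3/2}.$$

*Proof.* The derivation of (15) applies to these hyperparameters. It forces $T\asymp(\kappa\ell)^{3/5}$ and $MS_T^3\gtrsim T^4$. By (13), $F(\tau)^3/\tau^4$ is bounded away from zero at $\tau=(T+1)/M$, so $M\asymp T$. Next, (10) gives $X\gtrsim T^{2/3}$, and then (14) gives $K\gtrsim T^{1/3}$. Finally $X/4<N\lesssim T/K$ shows that $N\asymp T^{2/3}$. $\blacksquare$

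### A. The Formulation of Kingma and Ba

For KB the correction of $v_t$ disappears in the linearization, so $\beta_2$ cannot help. Let
$$\Psi=\max_{0<\theta\le\pi}\frac{4\sin^2(\theta/2)}\theta\approx1.449 .$$
The maximum is attained at the interior point $\theta_\star\approx2.331$, where $\tan(\theta_\star/2)=\theta_\star$.

**Theorem III.8 (Complexity of KB).** *If $\ell=o(\kappa^{1/2})$, then*
$$T_{\rm KB}(\kappa,\delta)=(c_{\rm KB}+o(1))\,(\kappa\ell)^{2/3},\qquad c_{\rm KB}=\Psi^{-2/3}\approx0.781 .$$
*For every $\beta_2$, the upper bound is attained by hyperparameters for which $E_t\le\delta$ also holds at all later times.*

*Proof.* *Upper bound.* Let $T_0=c_{\rm KB}(\kappa\ell)^{2/3}$ and choose
$$N=\sqrt{T_0}/\theta_\star,\qquad\varphi=4\sin^2(\theta_\star/2).$$
For large $\kappa$ Lemma III.4 applies, with $S_t=t$, $XT_0=\kappa\ell$ and $G=(1+o(1))T_0/(2N)$. The quantity $T_0/N\asymp(\kappa\ell)^{1/3}$ is of larger order than $\ell+\log\kappa$. As in Theorem III.6, all three terms in (9) are at most $\delta$ for $t\ge(1+\eta)T_0$.

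*Lower bound.* Let $T=T_{\rm KB}(\kappa,\delta)$ and take hyperparameters that attain it. Lemma III.5 gives
$$N\to\infty,\qquad T,X\lesssim\kappa,\qquad hT/\log\kappa\to\infty. \tag{16}$$
Write $\varphi=4\sin^2(\theta/2)$ with $0<\theta<\pi$. Apply (8) to the decreasing sequence $u_t=\varphi b(t)=\varphi/(1-e^{-ht})$. Its sum is at least $\int_1^T\gamma(\varphi b(t))\,dt$. By Lemma III.1 the integral over $(0,\infty)$ equals $\theta^2/(2h)$. We estimate the two missing parts.

On $(0,1)$, (3) gives $\varphi b(t)\le2X/t$, so this part is $O(\log\kappa)$. If $\theta\le\pi/2$, the part over $(T,\infty)$ vanishes for large $\kappa$. If $\theta>\pi/2$, it is at most
$$\frac1h\int_{hT}^\infty\gamma\Big(\frac4{1-e^{-s}}\Big)ds=o(\theta^2/h).$$
Therefore $(1-o(1))\theta^2/(2h)\le hT/2+O(\log\kappa)$. By (16) this means
$$\theta N\le(1+o(1))\sqrt T. \tag{17}$$
Together with (10) we obtain
$$(1-o(1))\kappa\ell\le XT=4\sin^2(\theta/2)\,NT\le(\Psi+o(1))\,T^{3/2}.\qquad\blacksquare$$

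The optimal learning rate in this proof is about 84% of the bound (1). The tuning with the best asymptotic rate is far from optimal.

**Corollary III.9.** *Run KB with Polyak's parameters $\sqrt q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\varphi=(1+\sqrt q)^2$. Then $E_T\le1/2$ implies $T\ge(\pi^2/16-o(1))\,\kappa$.*

*Proof.* We may assume $T\le\kappa$. Here $X=\sqrt\kappa$, $N\sim\sqrt\kappa/4$ and $\theta\to\pi$. By (7), $T\ge\sqrt\kappa/5$ for large $\kappa$. For $1\le t\le\sqrt\kappa/5$ we have $\varphi b(t)\ge X/t\ge5$, so (8) gives $hT\gtrsim\sqrt\kappa$. Thus (16) holds, and (17) follows as above. $\blacksquare$

At this tuning ADAM needs the same order of steps as gradient descent to halve the error.

## IV. Extension to Constants and Basins of Attraction

### The constant in the exponential estimate

**Corollary IV.1.** *Fix $a>0$. There is $c>0$ with the following property for large $\kappa$. If admissible hyperparameters give $E_t\le Ce^{-at/\sqrt\kappa}$ for all $t\ge0$, then*
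$$C\ge e^{c\kappa^{1/4}}\ \text{ for BW},\qquad C\ge e^{c\kappa^{1/2}}\ \text{ for KB}.$$
*For $a=1/8$ such estimates exist with $\log C\lesssim\kappa^{1/4}$ and $\log C\lesssim\kappa^{1/2}$, respectively.*

*Proof.* Consider BW and suppose that $\log C=o(\kappa^{1/4})$ along a sequence. Since $C\ge E_0=1$, we may take $\ell=\log(2C)$. Then $E_t\le e^{-\ell}$ at
$$t=\lceil2\sqrt\kappa\,\ell/a\rceil=o\big((\kappa\ell)^{3/5}\big),$$
which contradicts Theorem III.6. The argument for KB uses Theorem III.8 in the same way.

For the converse take $N=\sqrt\kappa$ and $\varphi=1$ in (9). For KB we have $G\lesssim\kappa^{1/2}$. For BW take $M=\kappa^{3/4}$. Then $G\lesssim\kappa^{1/4}$, and $\sigma\ge\sigma^2$ gives $S_t/N\ge t/N-\kappa^{1/4}$. In both cases $(Nt)^{C_0}e^{-t/(8N)}$ is bounded by a power of $\kappa$. $\blacksquare$

This corollary and (7) show that the complexity has order $\sqrt\kappa\,\ell$ once $\ell\gtrsim\kappa^{1/4}$ for BW, and once $\ell\gtrsim\kappa^{1/2}$ for KB. Table I therefore covers all $\delta\le1/2$ for large $\kappa$.

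**Table I. Local behaviour with optimal admissible hyperparameters**

| Algorithm | Order of $T(\kappa,\delta)$ | Best $C$ in $E_t\le Ce^{-t/(8\sqrt\kappa)}$ |
|---|---|---|
| U | $\sqrt\kappa\,\ell$ | at most $2$ |
| BW | $\sqrt\kappa\,\ell+(\kappa\ell)^{3/5}$ | $\exp\Theta(\kappa^{1/4})$ |
| KB | $\sqrt\kappa\,\ell+(\kappa\ell)^{2/3}$ | $\exp\Theta(\kappa^{1/2})$ |

### The basin of attraction

The initial growth can also carry the nonlinear iteration out of the basin. Put $R=\epsilon/L$. Let $f:\mathbb R\to\mathbb R$ be any smooth function that equals $Lw^2/2$ for $|w|\le R$ and is constant for $|w|\ge2R$.

**Theorem IV.2.** *Let $\varphi=1+\beta_1$, which is half of the bound (1).*

*(a) U converges to $0$ from every $w_0$ with $|w_0|\le R/(8N)$.*

*(b) Let $k=\lfloor N/10\rfloor$ for KB and $k=\lfloor\min(N,N^2/M)/200\rfloor$ for BW, and assume $k\ge1$. Then there is a starting point $0<w_0\le2^{1-k}R$ with $|w_t|\ge2R$ for all $t\ge k$.*

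*Proof.* Let $w_0\ne0$ and suppose that $w_0,\dots,w_{t-1}\in[-R,R]$. The gradients so far are at most $\epsilon$ in modulus. Hence for $s\le t$ the denominator $d_s$ containing $\epsilon$ in step $s$ lies in $[\epsilon,2\epsilon]$. Up to time $t$ we have exactly $w_s=P_sw_0$, where (4) and (5) are taken at $z=\varphi$ with $b(s)$ replaced by $\tilde b_s=b(s)\epsilon/d_s$.

(a) Assume inductively that $|Y_s|\le1$ for $s\le t$. Then $|w_s|\le2|w_0|\le R$ for $s<t$, so $\sqrt{v_t}\le\epsilon/(4N)$ and $0\le1-\tilde b_t\le1/(4N)$. Thus $|\varphi\tilde b_t-1-q|\le1/(2N)$, and (5) gives
$$|Y_{t+1}|\le\Big(1-\frac1{2N}\Big)\max(|Y_t|,|Y_{t-1}|).$$
This closes the induction and proves convergence.

(b) The choice of $k$ and (3) give $N\sigma(k)\ge10k$. The function $w_0\mapsto\max_{s<k}|w_s|$ is continuous, vanishes at $0$, and is at least $R$ at $R$. Choose $w_0\in(0,R]$ at which it equals $R$. For $1\le s\le k$ we then have
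$$\varphi\tilde b_s\ge\frac{N\sigma(s)}{2s}\ge5 .$$
By induction $Y_{s+1}\ge3Y_s-Y_{s-1}\ge2Y_s$, and so $|w_s|\ge2|w_{s-1}|$ by (5). It follows that $|w_{k-1}|=R$, $w_0\le2^{1-k}R$ and $|w_k|\ge2R$.

The step $w_k-w_{k-1}$ has the sign of $w_k$. From then on the gradient is zero and the momentum keeps its sign, so the iterates continue to move outwards. $\blacksquare$

## V. Numerical Example

The growth is already large at the default value $\beta_1=0.9$, for which (1) reads $X<38$. Take $X=30$, so that $\varphi=3$. Evaluating (5) for KB at the largest eigenvalue gives the following rounded values.

| $t$ | 1 | 2 | 4 | 8 | 16 |
|---|---|---|---|---|---|
| $\lvert P_t(3)\rvert$ | $29$ | $415$ | $2.7\cdot10^4$ | $8.0\cdot10^6$ | $9.0\cdot10^8$ |

For U with the same hyperparameters, formula (18) in the appendix gives $|P_t(3)|\le2.2\cdot0.9^{t/2}$ for all $t$.

## VI. Conclusion and Discussion

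We have determined how far the local convergence theorem of [1] can be made quantitative. Bias correction changes neither the stability bound nor the asymptotic rate. At fixed accuracy, however, it raises the exponent of the condition number from $1/2$ to $3/5$ or $2/3$, depending on how it is implemented.

The complexity results concern local estimates of the form (2), in batch mode and with constant admissible hyperparameters. They do not bound the cost of reaching a given absolute accuracy when $\epsilon$ is tuned to the initial distance, because $v_t$ can then limit the growth. They also do not cover learning rate schedules. The schedule $\alpha_t=\alpha/b(t)$ gives the same linearization as U and so restores the order $\sqrt\kappa\,\ell$. For KB this schedule is the warm-up $\alpha_t=\alpha(1-\beta_1^t)$. A warm-up therefore gains a factor of order $\kappa^{1/6}$ at fixed accuracy, even without gradient noise.

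## Appendix A. Proofs of the Preliminaries

*Proof of Lemma II.1.* Put $e=w_0-w_\star$. For fixed $t$, induction gives
$$\frac\alpha\epsilon m_t=Q_t(Z)e+o(\|e\|),\qquad v_t=O(\|e\|^2),\qquad w_t-w_\star=P_t(Z)e+o(\|e\|).$$
This uses only that the denominators tend to $\epsilon$. The matrix $Z$ is symmetric and its eigenvalues can be any points of $I$, so $E_t=\|P_t\|_I$.

For the uniformity write $x=(m,v,w-w_\star)$. Then $x_t=Jx_{t-1}+\Delta_t(x_{t-1})$, where $J$ is the Jacobian of U and $\|\Delta_t(x)\|/\|x\|\to0$ as $(t,x)\to(\infty,0)$. Under (1) the spectral radius of $J$ is less than one [1, Section III]. So in a suitable norm all sufficiently late steps shrink $x$ by a fixed factor on a small ball. Hence the true and the linearized errors are both at most $C\rho^t\|e\|$ for small $e$, with some $\rho<1$. Together with the statement for fixed $t$ this gives the uniformity. $\blacksquare$

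*Proof of Lemma II.2.* For $(1-\sqrt q)^2<z<(1+\sqrt q)^2$ write $1+q-z=2\sqrt q\cos\omega$. With $b\equiv1$, (4) has the solution
$$P_t=q^{t/2}\Big(\cos t\omega+\frac{\cos\omega-\sqrt q}{\sin\omega}\sin t\omega\Big).$$
The Cauchy–Schwarz inequality gives
$$q^{-t}P_t^2\le\frac z{\sin^2\omega}=\frac{4qz}{\big(z-(1-\sqrt q)^2\big)\big((1+\sqrt q)^2-z\big)}. \tag{18}$$
For the stated parameters and $z\in[1/\kappa,1]$, the two factors in the denominator are at least $z/2$ and $3q$. Thus $E_t\le\sqrt{8/3}\,q^{t/2}$. $\blacksquare$

## Appendix B. Proofs for the Lower Bounds

*Proof of Lemma III.1.* For $y>0$, the inequality $\gamma(u)>2y$ is equivalent to $u>4\cosh^2y$. Integrating over level sets, the first integral equals $2K\int_0^\infty\cosh^{-4}y\,dy=4K/3$. The second equals $2H(\theta/2)$, where
$$H(a)=-\int_0^\infty\log\Big(1-\frac{\sin^2a}{\cosh^2y}\Big)dy .$$
For $0<a<\pi/2$, differentiation and the substitution $s=\tanh y$ give
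$$H'(a)=\int_0^1\frac{2\sin a\cos a}{\cos^2a+s^2\sin^2a}\,ds=2a .$$
Since $H(0)=0$, we get $H(a)=a^2$. The case $a=\pi/2$ follows by monotone convergence. $\blacksquare$

*Proof of Lemma III.2.* Let $k\le T$ be the last index with $u_k\ge4$, or $k=0$ if there is none. Put $\gamma_t=\gamma(u_t)$ and consider (6) at $z=\varphi$. For $t\le k$ we have $c_t\ge u_t-2=2\cosh\gamma_t$. If $k\ge1$, then $y_2/y_1\ge e^{\gamma_1}$. Since $\gamma_{t-1}\ge\gamma_t$, induction gives
$$\frac{y_{t+1}}{y_t}\ge2\cosh\gamma_t-e^{-\gamma_{t-1}}\ge e^{\gamma_t}\qquad(2\le t\le k).$$
Consequently
$$q^{-k/2}E_k\ge\exp\sum_{t=1}^T\gamma_t, \tag{19}$$
and this also holds for $k=0$.

It remains to prove
$$q^{-k/2}E_k\le8T^{5/2}q^{-T/2}E_T . \tag{20}$$
This is trivial for $k=T$, so let $k<T$. Put $W_t=P_tQ_t'-Q_tP_t'$, with derivatives taken in $z$. The two equations in (4) give
$$W_t=P_{t-1}Q_t'-Q_tP_{t-1}'=qW_{t-1}+P_{t-1}^2 .$$
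We obtain
$$W_T=\sum_{j<T}q^{T-1-j}P_j^2,\qquad Q_T=z\sum_{j<T}q^{T-1-j}P_j .$$
The first formula is a confluent Christoffel–Darboux identity. By Cauchy–Schwarz, $|Q_T|\le\varphi\sqrt{TW_T}$ on $I$. Both $P_T$ and $Q_T$ have degree at most $T$, and $|I|\ge\varphi/2$. Markov's inequality therefore gives
$$\|W_T\|_I\le\frac{8T^2}\varphi\|P_T\|_I\|Q_T\|_I\le8T^{5/2}E_T\|W_T\|_I^{1/2}.$$
Since $\|W_T\|_I^{1/2}\ge q^{(T-k)/2}E_k$, this proves (20). Combining (19) and (20) with $E_T\le e^{-\ell}$ gives (8). $\blacksquare$

*Proof of Lemma III.3.* By (4),
$$P_t=P_{t-1}-Nz\,\sigma(t)\bar P_{t-1},\qquad\bar P_{t-1}=\frac{\sum_{j<t}q^jP_{t-1-j}}{\sum_{j<t}q^j}.$$

(a) If $NzS_T<1$, induction gives $1-NzS_t\le P_t\le1$ for $t\le T$. At $z=\varphi/\kappa$, the inequality $XS_T<\kappa/2$ would therefore imply $P_T>1/2$.

(b) Put $\lambda=1-2\xi/N$, so that $q<\lambda<1$. Assume inductively that $\lambda\le P_s/P_{s-1}\le1$ for $1\le s<t$. Then $P_{t-1}\le P_{t-1-j}\le\lambda^{-j}P_{t-1}$ for $j<t$. The sequence $\lambda^{-j}$ increases, so its weighted mean over $j<t$ is at most its weighted mean over all $j\ge0$. Thus
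$$1\le\frac{\bar P_{t-1}}{P_{t-1}}\le\frac{1-q}{1-q/\lambda}=\frac\lambda{1-2\xi}\le1+4\xi\le2 .$$
This gives the claimed bounds at time $t$. It also gives $P_t/P_{t-1}\ge1-2Nz\,\sigma(T)=\lambda$, which closes the induction. $\blacksquare$

## Appendix C. Proof of the Upper Estimate

As pointed out in [1], spectral radii do not in general control a product of different matrices. They do so up to a polynomial factor if the coefficient in (6) changes direction only once. Let $\Lambda(c)$ be the largest modulus of a root of $\lambda^2-c\lambda+1$.

**Lemma C.1.** *Let $c_1,\dots,c_t\in[-D,D]$, $D\ge2$, be first nonincreasing and then nondecreasing. If $y_0=0$, $y_1=1$ and $y_{s+1}=c_sy_s-y_{s-1}$, then*
$$|y_{t+1}|+|y_t|\le2e^2t\sqrt D\,(2Dt^2)^4\prod_{s=1}^t\Lambda(c_s).$$

*Proof.* Put $A(c)=\max(|c-2|,t^{-2})$ and $B(c)=\max(|c+2|,t^{-2})$. Define a norm by
$$\|(y,y')\|_c^2=A(c)(y+y')^2+B(c)(y-y')^2 .$$
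In the coordinates $\sqrt A(y+y')$ and $\sqrt B(y-y')$, the step $(y,y')\mapsto(cy-y',y)$ has the matrix
$$\frac12\begin{bmatrix}c&(c+2)\sqrt{A/B}\\(c-2)\sqrt{B/A}&c\end{bmatrix}.$$
Suppose that both $|c-2|$ and $|c+2|$ are at least $t^{-2}$. Then the matrix is a rotation for $|c|<2$ and symmetric for $|c|>2$, so its norm is $\Lambda(c)$. Otherwise its diagonal entries have modulus at most $1+1/(2t)$, and its other entries have modulus at most $\sqrt5/(2t)$. In every case its norm is at most $(1+2/t)\Lambda(c)$. The $t$ extra factors multiply to at most $e^2$.

Passing from $\|\cdot\|_{c_s}$ to $\|\cdot\|_{c_{s+1}}$ costs at most the factor
$$\exp\Big(\frac12\Big|\log\frac{A(c_{s+1})}{A(c_s)}\Big|+\frac12\Big|\log\frac{B(c_{s+1})}{B(c_s)}\Big|\Big).$$
Each of the sequences $A(c_s)$ and $B(c_s)$ has at most four monotone pieces and takes values in $[t^{-2},2D]$. So all changes of norm together cost at most $(2Dt^2)^4$. Finally $\|(1,0)\|_c\le2\sqrt D$ and $|y|+|y'|\le t\|(y,y')\|_c$. $\blacksquare$

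*Proof of Lemma III.4.* *The shape of $b$.* For KB the function $b$ decreases. For BW put $\psi(s)=s/(e^s-1)$. Then
$$t\,(\log b)'(t)=\tfrac12\psi(t/M)-\psi(ht).$$
The function $s\psi'(s)/\psi(s)=1-s/(1-e^{-s})$ decreases, and $1/M<h$. Hence $\psi(t/M)/\psi(ht)$ increases, and $b'$ changes sign at most once, from negative to positive. In both cases $b(t)\to1$. By (3) and, for BW, $M+1\le N^2$,
$$1/N\le\sigma(t)\le b(t)\le N\qquad(t\ge1). \tag{21}$$

*The total growth.* We claim that
$$\sum_{s\ge1}\gamma\big(\varphi b(s)/\sqrt q\big)\le G. \tag{22}$$
For KB, Lemma III.1 bounds the sum by $\vartheta^2/(2h)\le G$.

For BW, (3) gives $b(s)\le(s+N)/\sqrt{sM}$. At $s_1=4N^2/M\le N$ this bound is at most $1$. By the shape of $b$ it follows that $b\le1$ on $[s_1,\infty)$. On $(0,s_1]$ we have $b(s)\le\sqrt{K_1/s}$ with $K_1=(N+s_1)^2/M$. Since $\varphi/\sqrt q\le4$, Lemma III.1 bounds the sum by $4K_1/3=G$.

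*The product of spectral radii.* Let $r(u)=\sqrt q\,\Lambda\big((u-1-q)/\sqrt q\big)$. This is the largest modulus of a root of $\lambda^2-(1+q-u)\lambda+q$. For $z\in I$, Lemma C.1 applies to (6) with $D=8N$. Since $N\ge2$, it gives
$$|P_t(z)|\le(Nt)^{C_0}\prod_{s=1}^tr(zb(s)). \tag{23}$$
The function $r$ is nonincreasing on $[0,1]$. Put $u_-=(1-\sqrt q)^2$, so that $1/(4N^2)\le u_-\le1/N^2$.

- For $0\le u\le u_-$ the roots are positive, and $u=(1-r)(1-q/r)\le(1-r)/N$. Thus $r(u)\le1-Nu$.
- For $u\ge u_-$ we have $-2\le(u-1-q)/\sqrt q\le u/\sqrt q-2$. Thus $r(u)\le\sqrt q\,e^{\gamma(u/\sqrt q)}$.

*Three ranges of $z\in I$.* If $z\le1/(4N^2)$, Lemma III.3(b) gives $0<P_t(z)\le e^{-NzS_t}\le e^{-XS_t/\kappa}$.

If $1/(4N^2)\le z\le1/N$, then (21) gives $\sigma(s)/(4N^2)\le zb(s)\le1$. So $r(zb(s))\le1-\sigma(s)/(4N)$, and the product in (23) is at most $e^{-S_t/(4N)}$.

If $z\ge1/N$, then (21) gives $zb(s)\ge1/N^2\ge u_-$. By (22) the product in (23) is at most $q^{t/2}e^G\le e^{G-t/(2N)}$. This proves (9). $\blacksquare$
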